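\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Diff}{\operatorname{Diff}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Which diffeomorphisms does the Sweeping Process produce?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under an outward pointing condition, the sweeping process carries the initial boundary of a smooth compact moving set diffeomorphically onto the final one. The same happens for a moving compact submanifold without boundary. For $C^\infty$ data, and with no bound on the speed of the set, we prove that every diffeomorphism isotopic to such a map is produced \emph{exactly} by another moving set with the same initial and final position. For solid sets the new boundaries can be taken close to the old ones in $C^\alpha$ for any $\alpha<1$, but in general not in $C^1$. For submanifolds they can be taken close in any $C^k$, and we obtain the holonomy group of normal transport. Finally, the unperturbed process with shrinking convex sets produces, up to a homothety of small ratio, every diffeomorphism between boundaries of positively curved convex bodies which is isotopic to the radial projection. The proofs combine a space dependent change of time with the Nash--Moser theorem.
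\end{abstract}
\maketitle

\section{Introduction}
Moreau's sweeping process describes a point which is kept in a moving closed set $C(t)\subset\R^n$ by a normal reaction. In the presence of a perturbation $f$ it reads
\begin{equation}\label{SP}
\dot x(t)\in -N_{C(t)}(x(t))+f(t,x(t)),\quad t\in[0,T],\qquad x(0)=x_0\in C(0).
\end{equation}
For a prox-regular set with Lipschitz motion and a Lipschitz perturbation, this problem has exactly one solution (see \cite{ET}).

Arroud and Colombo \cite{AC} study the Maximum Principle for a controlled version of \eqref{SP}, with $\partial C(t)$ smooth. One of their hypotheses is an outward pointing condition, under which a trajectory that has reached the boundary never leaves it \cite[Proposition 5.2]{AC}. They also point out the case where $C(t)$ is a manifold without boundary \cite[Section 9]{AC}. These two situations have something in common. If the outward pointing condition holds at all boundary points, then $x_0\mapsto x(T)$ is a diffeomorphism of $\partial C(0)$ onto $\partial C(T)$. If $C(t)$ is a manifold, it is a diffeomorphism of $C(0)$ onto $C(T)$. We call it the \emph{sweeping map}, and we ask which diffeomorphisms are sweeping maps, when $f$, $C(0)$ and $C(T)$ are given and the intermediate sets may be chosen.

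There are reasons to expect few. If $f=0$ and $C(t)$ shrinks, the trajectories are the gradient lines of one scalar function, the time at which the boundary passes through a point. Perturbing a family of concentric spheres changes the sweeping map, to first order, only by gradient vector fields. If in addition the sets are convex, the map is nonexpansive.

We show that, for smooth data, the only obstruction is topological: every diffeomorphism isotopic to a sweeping map is itself a sweeping map (Theorems \ref{solid} and \ref{manifold}). Thus the shape of the set can steer all points of the boundary at once, each exactly to its own target. For $f=0$ and shrinking positively curved convex sets this remains true after scaling down the final set (Theorem \ref{convex}).

The moving set has been used as a control before, for instance in \cite{CHHM}, where a polyhedron steers one trajectory. Approximate controllability of an evolving set, in connection with the sweeping process, is proved in \cite{BMN}. Sweeping by the translates of a sphere is the bicycle model, whose sweeping maps are M\"obius transformations \cite{Fo,LT}. The closest work belongs to the geometry of shape spaces. For $f=0$, sweeping by a moving manifold is the parallel transport of the $L^2$ connection on the bundle of embeddings over unparametrized submanifolds \cite{MM}. The bracket generating property of such normal distributions was studied by Bauer and Harms \cite{BH}. In infinite dimension, however, theorems of Chow type give in general only a dense reachable set (see \cite{KM}). To our knowledge, exact reachability was not known for this connection, nor were the one-sided versions needed for solid sets. An exact theorem for a bracket generating family of vector fields on a compact manifold is due to Agrachev and Caponigro \cite{AgC}; see \cite{Ca} for an approach through the Nash--Moser theorem. It does not apply here, because the direction in which a particle may move depends on the derivative of the whole configuration.

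Our proof borrows two ideas. The first is to let different points of a moving manifold follow different clocks, which Michor and Mumford \cite{MM} used to show that the $L^2$ geodesic distance vanishes. We use it to obtain approximate solutions. The second is the device of Nash \cite{Na}, developed by Gromov \cite[Section 2.3]{Gr}, of adding constraints to an underdetermined linearized equation so that it becomes algebraic. This works for a class of motions which, by analogy, we call free.

The results are stated in Section \ref{stat} and proved in Sections \ref{clocks}--\ref{proofs}. Section \ref{ex} contains two examples.

\section{Preliminaries}\label{prelim}
Smooth means $C^\infty$, and spaces of smooth maps carry the $C^\infty$ topology unless another one is named. Throughout, $M$ is a compact manifold without boundary, with $1\le\dim M<n$. The group $\Diff_0(M)$ of diffeomorphisms isotopic to the identity is open in $\Diff(M)$ and connected. Since an open subgroup is also closed,
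\begin{equation}\label{group}
\text{a subgroup of $\Diff(M)$ with nonempty interior contains $\Diff_0(M)$.}
\end{equation}

\begin{defn}
A \emph{motion} is a smooth map $X:M\times[0,T]\to\R^n$ such that each $X_t=X(\cdot,t)$ is an embedding. We call $\Sigma(t)=X_t(M)$ a \emph{moving manifold}. Given a smooth $f$, the motion is \emph{swept} if its reaction
\[
\Lambda:=\partial_tX-f(t,X)
\]
is everywhere normal to $\Sigma(t)$.
\end{defn}
Every moving manifold has exactly one swept motion with a prescribed $X_0$. Indeed, if $Y$ is any motion of $\Sigma$, then $Y_t\circ\eta_t$ is swept if and only if $DY_t\,\dot\eta_t$ is the tangential part of $f-\partial_tY$, and this is an ordinary differential equation on $M$. The curves $X(x,\cdot)$ are the solutions of \eqref{SP} with $C=\Sigma$, and the sweeping map is
\[
\Phi_\Sigma=X_T\circ X_0^{-1}.
\]
Unless otherwise stated, $M=\Sigma(0)$ and $X_0$ is the inclusion. All these notions apply to any compact time interval.

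We say that $\tilde\Sigma$ is \emph{$\varepsilon$-close to $\Sigma$ in $C^\alpha$} if, for each $t$, $\tilde\Sigma(t)$ is the image of an embedding $j$ with $\|j-X_t\|_{C^\alpha(M)}<\varepsilon$. Time derivatives are not involved. By compactness of $[0,T]$, this property survives small smooth perturbations of a motion of $\tilde\Sigma$.

We use the calculus of \cite[Part II]{Ha}. A continuous map $P$ between open subsets of spaces of smooth sections over compact manifolds is \emph{tame} if locally
\[
\|P(w)\|_{C^k}\le c_k(1+\|w\|_{C^{k+r}})
\]
for all $k$ and a fixed $r$. It is \emph{smooth tame} if it is smooth, and it and all its derivatives are tame. This class is closed under composition. It contains nonlinear differential operators, integration in one variable, composition of maps, and inversion of diffeomorphisms.

\begin{thm}[Nash--Moser, {\cite[Theorem III.1.1.3]{Ha}}]\label{NM}
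Let $\mathcal E,\mathcal F$ be spaces of smooth sections of vector bundles over compact manifolds, possibly with boundary. Let $\mathcal U\subset\mathcal E$ be open and $P:\mathcal U\to\mathcal F$ be smooth tame. If the derivatives $P'(w)$ have right inverses which form a smooth tame map $\mathcal U\times\mathcal F\to\mathcal E$, then $P$ is an open map.
\end{thm}

We also need the following standard fact.
\begin{lem}\label{flow}
The flow $(\psi_s)_{s\in[0,T]}$ of a smooth time dependent vector field $V$ on $M$ is a smooth tame function of $V$.
\end{lem}
\begin{proof}
If $V$ is bounded in $C^1$, so is $\psi$. The composition estimate then gives $\|V_s\circ\psi_s\|_{C^k}\le c_k(1+\|V_s\|_{C^k}+\|\psi_s\|_{C^k})$. Gronwall's lemma yields the tame bound for the space derivatives of $\psi$, and the equation yields it for the other derivatives. The derivative of $\psi_s$ in the direction $W$ is
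\[
D\psi_s\int_0^s(D\psi_r)^{-1}(W_r\circ\psi_r)\,dr.
\]
This is a smooth tame function of $(\psi,W)$, so all derivatives are tame by induction.
\end{proof}

\section{Standing assumptions and statement of the main results}\label{stat}
We assume throughout that $n\ge2$ and that:
\begin{itemize}
\item[$(H_1)$] $f:\R\times\R^n\to\R^n$ is smooth;
\item[$(H_2)$] the moving set is either a moving manifold or a \emph{moving domain}, namely the image, under a smooth isotopy of $\R^n$, of a compact $n$-dimensional submanifold with boundary.
\end{itemize}
Our constructions take place near a given compact set, so we may suppose that $f$ vanishes for large $|x|$.

Let $d(t,\cdot)$ be the signed distance from the boundary of a moving domain $C(t)$, negative inside. The \emph{outward pointing condition} is
\begin{equation}\label{OP}\tag{$OP$}
\partial_td(t,x)+\langle\nabla_xd(t,x),f(t,x)\rangle>0\qquad\text{for all }t\in[0,T],\ x\in\partial C(t).
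\end{equation}
The left hand side is that of condition $(M_1)$ in \cite{AC}. We keep only its sign, and impose it on the whole boundary rather than along one trajectory. If $X$ is the swept motion of $\partial C$, differentiating $d(t,X)=0$ shows that \eqref{OP} holds exactly when $\Lambda$ is a nonzero inner normal. In that case the curves $X(x_0,\cdot)$ solve \eqref{SP}, and we write $\Phi_C=\Phi_{\partial C}$. If $f=0$, a moving domain satisfying \eqref{OP} is called \emph{strictly shrinking}.

\begin{thm}\label{solid}
Let $C$ be a moving domain satisfying \eqref{OP}, and let $Y$ be any motion of $\partial C$ such that $Y_0$ is the inclusion of $\partial C(0)$. Let $\varepsilon>0$ and $0<\alpha<1$. Then there is a moving domain $\tilde C$ with the following properties:
\begin{itemize}
\item $\tilde C$ satisfies \eqref{OP} and coincides with $C$ near $t=0$ and $t=T$;
\item $\partial\tilde C$ is $\varepsilon$-close to $\partial C$ in $C^\alpha$;
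\item for every $x_0\in\partial C(0)$, the solution of \eqref{SP} driven by $\tilde C$ satisfies
\[
x(T)=Y_T(x_0),\qquad |x(t)-Y_t(x_0)|<\varepsilon\quad\text{for all }t\in[0,T].
\]
\end{itemize}
In particular, every diffeomorphism $\partial C(0)\to\partial C(T)$ isotopic to $\Phi_C$ is a sweeping map.
\end{thm}

\begin{cor}\label{grad}
Let $f=0$, let $C_1\subset\operatorname{int}C_0$ be smooth compact domains, and set $\Omega=C_0\setminus\operatorname{int}C_1$. For a diffeomorphism $\Psi:\partial C_0\to\partial C_1$ the following are equivalent:
\begin{enumerate}
\item $\Psi$ is the sweeping map of a strictly shrinking domain going from $C_0$ to $C_1$;
\item there is a smooth function on $\Omega$ without critical points, constant on $\partial C_0$ and on $\partial C_1$, whose Euclidean gradient lines join each $x\in\partial C_0$ to $\Psi(x)$;
\item there is a diffeomorphism $Y:\partial C_0\times[0,T]\to\Omega$ with $Y_0=\id$ and $Y_T=\Psi$.
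\end{enumerate}
\end{cor}

A manifold can be moved back and forth, and much smaller changes of shape suffice.

\begin{thm}\label{manifold}
Let $\Sigma$ be a moving manifold of any positive codimension, and let $\Psi:\Sigma(0)\to\Sigma(T)$ be a diffeomorphism isotopic to $\Phi_\Sigma$. For every $k\in\mathbb N$ and $\varepsilon>0$ there is a moving manifold $\tilde\Sigma$, equal to $\Sigma$ near $t=0$ and $t=T$ and $\varepsilon$-close to it in $C^k$, such that $\Phi_{\tilde\Sigma}=\Psi$.

Consequently, a diffeomorphism $\Sigma_0\to\Sigma_1$ between compact submanifolds without boundary is a sweeping map if and only if it is isotopic to the inclusion of $\Sigma_0$ through embeddings into $\R^n$.
\end{thm}
For $f=0$ and $\Sigma_0=\Sigma_1$, this describes the holonomy group of normal transport. Our last result concerns Moreau's original setting.

\begin{thm}\label{convex}
Let $f=0$. Let $K_0,K_1$ be smooth convex bodies with positive curvature which contain the origin in their interior. For a diffeomorphism $\Psi:\partial K_0\to\partial K_1$ the following are equivalent:
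\begin{enumerate}
\item $\Psi$ is isotopic to the radial projection;
\item for every small enough $r>0$, $r\Psi$ is the sweeping map of a strictly shrinking family of positively curved convex bodies going from $K_0$ to $rK_1$.
\end{enumerate}
\end{thm}

\begin{rem}
1) Theorem \ref{solid} is false with $C^1$ in place of $C^\alpha$. Let $f=0$, and let strictly shrinking domains $C_j$, with the same initial and final sets as $C$, have boundaries converging to $\partial C$ in $C^1$. Their unit inner normals form vector fields on $C(0)\setminus\operatorname{int}C(T)$ which converge uniformly to that of $C$. The limit field is smooth and transversal to both boundaries. So the integral curves and their exit points converge, and $\Phi_{C_j}\to\Phi_C$ uniformly.

2) The factor $r$ in Theorem \ref{convex} cannot be omitted, since $r\Psi$ has to be nonexpansive.
\end{rem}

\section{Changes of clock}\label{clocks}
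Fix a swept motion $X$ of $\Sigma$, and denote its time variable by $s$. Let $g_s$ be the metric induced on $M$ by $X_s$. Define a symmetric nonnegative tensor $A_s:T^*M\to TM$ and a vector field $b_s$ by
\[
A_s=|\Lambda|^2g_s^{-1},\qquad g_s(b_s,v)=\big\langle(\nabla_xf+\nabla_xf^\top)\Lambda,\,DX_sv\big\rangle .
\]
Let $\Xi_{t,s}$ be the flow of $\dot x=f(t,x)$ from time $s$ to time $t$, and set $R(x,s)=\Xi_{0,s}(X(x,s))$. Then
\begin{equation}\label{DR}
D_xR=D\Xi_{0,s}\,DX_s,\qquad \partial_sR=D\Xi_{0,s}\,\Lambda .
\end{equation}

\begin{defn}
A \emph{clock} is a smooth function $F(x,s)$ on $M\times[0,T]$ such that $\partial_sF>0$ everywhere and $F=s$ near $s=0$ and $s=T$. Its \emph{slope} is the one-form $c=d_xF/\partial_sF$. We set
\[
\Sigma^F(t)=\Xi_{t,0}\big(R(\{F=t\})\big).
\]
\end{defn}
The level set $\{F=t\}$ is a graph $s=\sigma(x,t)$, with $d_x\sigma=-c$. The trivial clock $F=s$ gives back $\Sigma$.

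Let us find the trajectories for $\Sigma^F$. Consider a curve $x(s)$ in $M$, and the point which at time $t=F(x(s),s)$ is at $\Xi_{t,0}(R(x(s),s))$. By \eqref{DR}, its velocity minus $f$ equals
\[
\frac{ds}{dt}\,D\Xi_{t,s}(DX_sx'+\Lambda).
\]
The tangent vectors to $\Sigma^F(t)$ at this point are $D\Xi_{t,s}(DX_sv-c(v)\Lambda)$, $v\in T_xM$. With $r=F-s$ and $Q=D\Xi_{s+r,s}^\top D\Xi_{s+r,s}$, the reaction is therefore normal if and only if
\begin{equation}\label{orth}
\big\langle Q(DX_sx'+\Lambda),\,DX_sv-c(v)\Lambda\big\rangle=0\qquad\text{for all }v\in T_xM.
\end{equation}
This is a linear system for $x'$, and $Q=I+r(\nabla_xf+\nabla_xf^\top)+O(r^2)$. For $r=0$ it reads $g_s(x',v)=|\Lambda|^2c(v)$. Hence, if $c$ stays in a bounded set and $|r|$ is small enough, it has a unique solution $x'=V(x,s,r,c)$, which is smooth and satisfies
\begin{equation}\label{V}
V(x,s,0,c)=A_sc,\qquad \partial_rV(x,s,0,0)=-b_s,\qquad 1+c(V)>0 .
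\end{equation}
The last inequality comes from $c(A_sc)\ge0$. If $f=0$, then $V=A_sc$ for all $r$.

We call $F$ \emph{admissible} if $R$ embeds each of its level sets and if, at every point, \eqref{orth} has a unique solution $V$, with $1+c(V)>0$. This is a $C^1$-open condition, satisfied by the trivial clock. For admissible $F$, let $\psi^F_s$ be the flow on $M$ of
\begin{equation}\label{ode}
x'=V\Big(x,s,F-s,\frac{d_xF}{\partial_sF}\Big),\qquad\psi_0^F=\id .
\end{equation}
The function $\tau(y,s)=F(\psi_s^F(y),s)$ has $\partial_s\tau=(1+c(V))\,\partial_sF>0$. So
\[
K^F(y,\tau(y,s))=(\psi^F_s(y),s)
\]
defines a diffeomorphism $K^F$ of $M\times[0,T]$, and $F(K^F(y,t))=t$. We have shown that the swept motion of $\Sigma^F$ is
\begin{equation}\label{XF}
X^F(y,t)=\Xi_{t,0}\big(R(K^F(y,t))\big).
\end{equation}
The objects attached to $X^F$ will carry the superscript $F$. On a time interval where $F$ is trivial, in particular near $T$, the map $\psi^F_s$ does not depend on $s$, and
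\begin{equation}\label{pull}
X^F_s=X_s\circ\psi_s^F,\qquad A^F_s=(\psi^F_s)^*A_s,\qquad b^F_s=(\psi_s^F)^*b_s .
\end{equation}
Moreover, \eqref{XF} says that $R^F=R\circ K^F$. Hence, for every clock $H$ close to $F$, the function $H\circ K^F$ is a clock close to the trivial one, and
\begin{equation}\label{comp}
\Sigma^H=(\Sigma^F)^{H\circ K^F}.
\end{equation}

Changes of clock preserve the outward pointing condition.
\begin{lem}\label{keep}
Let $\Sigma=\partial C$, where $C$ satisfies \eqref{OP}. Then $R$ is an embedding. For every clock $F$, $\Sigma^F$ bounds a moving domain $C^F$ which satisfies \eqref{OP} and coincides with $C$ near $t=0$ and $t=T$.
\end{lem}
\begin{proof}
By \eqref{DR}, condition \eqref{OP} is equivalent to saying that the boundary of $D(s)=\Xi_{0,s}(C(s))$ moves inward with nonzero normal speed. So $D(s')\subset\operatorname{int}D(s)$ for $s'>s$, and $R$ is a diffeomorphism onto $D(0)\setminus\operatorname{int}D(T)$. Since $dF\neq0$, the boundaries of the domains $D(0)\setminus R(\{F<t\})$ also move inward with nonzero normal speed. Their images under $\Xi_{t,0}$ are the required sets $C^F(t)$.
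\end{proof}

\section{The approximate problem}\label{approx}
The slope of a clock satisfies an integrability condition, because the hyperplanes $ds+c=0$ are tangent to the level sets of $F$. The next proof shows that this condition is lost in weak limits.

\begin{prop}\label{dense}
Let $\Sigma=\partial C$, where $C$ satisfies \eqref{OP}, and let $\eta_s$ be an isotopy of $M$ with $\eta_0=\id$. There are admissible clocks $F_k$ such that $\psi_s^{F_k}\to\eta_s$ smoothly, uniformly in $s$. Moreover, $X^{F_k}_t\to X_t\circ\eta_t$ uniformly on $M\times[0,T]$, and $\Sigma^{F_k}\to\Sigma$ in $C^\alpha$ for every $\alpha<1$.
\end{prop}
\begin{proof}
Let $W_s$ be the vector field generating $\eta_s$. By \eqref{OP}, $A_s$ is invertible. Let $\varphi_1,\dots,\varphi_N$, with $N=2n$, be the components of $X_0$ and their opposites. Their differentials span $T^*M$ and add up to zero, so we can write
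\[
A_s^{-1}W_s=\sum_{i=1}^Na_i(x,s)\,d\varphi_i,\qquad a_i>0\text{ smooth}.
\]
Fix a smooth $p:[0,1]\to[0,1]$ with $p(z)=z$ near $0$ and $1$, $p'=0$ on $[\frac13,\frac23]$, and $p'>0$ elsewhere. Fix also $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$.

Let $h=T/(kN)$ and $s_j=jh$. On $[s_j,s_{j+1}]$ take $i\equiv j \pmod N$, and set
\[
z=\frac{s-s_j}{h},\qquad \beta(x)=\frac1{3Na_i(x,s_j)},\qquad
F_k=s_j+hp(z)+h^2\chi(z)\big(\varphi_i(x)+hz\beta(x)\big).
\]
Then $F_k=s$ near each $s_j$. The estimates which follow hold in every norm $C^l(M)$, uniformly in $s$ and $j$.

Clearly $F_k-s=O(h)$. For $z\notin[\frac14,\frac34]$, $p'$ is bounded away from zero and $\partial_sF_k=p'+O(h)$, so the slope $c_k$ is $O(h^2)$. For $z\in[\frac14,\frac34]$ we have
\[
\partial_sF_k=p'(z)+h^2\beta>0,\qquad c_k=\frac{d\varphi_i+hz\,d\beta}{h^{-2}p'(z)+\beta}.
\]
Thus, for large $k$, $F_k$ is a clock and $c_k=O(1)$. By Lemma \ref{keep} and \eqref{V} it is admissible.

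As $h\to0$, $c_k-d\varphi_i/\beta\to0$ for $z\in[\frac13,\frac23]$, while $c_k\to0$ for every other $z$. By dominated convergence, the mean of $c_k$ over $[s_j,s_{j+1}]$ is $Na_i(\cdot,s_j)\,d\varphi_i+o(1)$. Its mean over $[s_j,s_{j+N}]$ is therefore $A_{s_j}^{-1}W_{s_j}+o(1)$.

By \eqref{V}, the right hand side of \eqref{ode} is $V_k=A_sc_k+O(h)$. Hence
\[
V_k=O(1),\qquad\int_0^s(V_k-W)\,ds'\to0 .
\]
By the first estimate, the flows are bounded and equi-Lipschitz in $s$ with values in each $C^l$, so they form a precompact family. By the second, every limit is the flow of $W$. This proves the first assertion. The second follows from \eqref{XF} and $F_k-s\to0$.

Finally, $\Sigma^{F_k}(t)$ is the image of the embedding $x\mapsto\Xi_{t,0}(R(x,\sigma_k(x,t)))$. These embeddings converge uniformly to $X_t$, and they are bounded in $C^1$ because $d_x\sigma_k=-c_k$. So they converge in $C^\alpha$, uniformly in $t$.
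\end{proof}

\section{Free motions}\label{free}
\subsection{Exact solution of the local problem}
Let $\theta(x,s)$ be smooth and vanish near $s=0$ and $s=T$. By \eqref{V} and \eqref{ode}, the derivative of $\psi_T^{s+\lambda\theta}$ at $\lambda=0$ is the vector field
\[
L\theta=\int_0^T(A_s\,d_x\theta-\theta\,b_s)\,ds .
\]
The operator $L$ need not be onto. For $f=0$ and the concentric spheres $X(x,s)=e^{-s}x$, $A_s$ is the inverse of the round metric, and $L\theta$ is always a gradient.

Fix an auxiliary Riemannian metric on $M$, and set $(\dv A)^i=\sum_j\nabla_jA^{ij}$. Since $\dv(\theta A)=\theta\dv A+A\,d\theta$, we have
\begin{equation}\label{L}
L\theta=\dv\int_0^T\theta A_s\,ds-\int_0^T\theta\,(\dv A_s+b_s)\,ds .
\end{equation}
Write $E(A,b)=(A,\dv A+b)$ and $E_s=E(A_s,b_s)$. These are sections of the bundle $\mathbb E=\operatorname{Sym}^2TM\oplus TM$.

\begin{defn}
$\Sigma$ is \emph{free} if, for every $y\in M$, the vectors $E_s(y)$, $s\in[0,T]$, span $\mathbb E_y$.
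\end{defn}
A change of the auxiliary metric adds to $\dv A$ a pointwise linear function of $A$. So freeness depends neither on that metric nor on the choice of $X_0$. It is also invariant under affine changes of time, with $f$ rescaled accordingly. By compactness, finitely many times in $(0,T)$ suffice for all $y$. Hence freeness survives small smooth perturbations of the motion and of $f$.

\begin{prop}\label{exact}
Let $\Sigma$ be free and let $\mathcal N$ be a neighborhood of the trivial clock. Then the sweeping maps of $\Sigma^F$, with $F\in\mathcal N$ admissible, fill a neighborhood of $\Phi_\Sigma$.
\end{prop}
\begin{proof}
Choose $\chi\in C_c^\infty(0,T)$, $\chi\ge0$, positive at finitely many times as above, and regard it as a function on $M\times[0,T]$. For $w\in C^\infty(M\times[0,T])$ near $0$ set
\[
F=s+\chi w,\qquad P(w)=\psi_T^F\in\Diff(M).
\]
We identify diffeomorphisms near $P(0)=\id$ with vector fields through the Riemannian exponential map. The right hand side of \eqref{ode} is a nonlinear differential operator in $w$, so $P$ is smooth tame by Lemma \ref{flow}.

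Apply \eqref{comp} with $H=F+\lambda\chi v$. It shows that $P(w)^{-1}\circ P(w+\lambda v)$ is the time $T$ map of \eqref{ode} for the swept motion $X^F$ and the clock $t+\lambda(\chi v)\circ K^F$. Therefore
\begin{equation}\label{DP}
P'(w)v=D\psi^F_T\;L^F\big((\chi v)\circ K^F\big).
\end{equation}
Consider the endomorphism of $\mathbb E$
\[
G^F(y)=\int_0^T\chi(K^F(y,t))\,E^F_t(y)\otimes E^F_t(y)\,dt .
\]
It is positive definite for $w=0$ by freeness, and so for all $w$ near $0$. Given a vector field $Z$ on $M$, define $v$ by
\begin{equation}\label{inv}
v(K^F(y,t))=\big\langle E^F_t(y),\,G^F(y)^{-1}(0,-Z(y))\big\rangle .
\end{equation}
Then $\theta=(\chi v)\circ K^F$ satisfies $\int_0^T\theta E^F_t\,dt=(0,-Z)$ at every point of $M$. In \eqref{L}, written for $X^F$, the first integral thus vanishes identically and the second equals $-Z$. So $L^F\theta=Z$. Taking $Z=(D\psi_T^F)^{-1}\dot P$, we obtain from \eqref{DP} a solution $v$ of $P'(w)v=\dot P$ which is linear in $\dot P$.

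The map $(w,\dot P)\mapsto v$ is built from the flow $\psi^F$ by finitely many compositions, inversions of diffeomorphisms, nonlinear differential operators, and integrations in time. It is therefore smooth tame. The boundary of $M\times[0,T]$ plays no role here: extending $\psi^F_s$ evenly and $F-s$ oddly in $s$, we may regard $K^F$ as a diffeomorphism of $M\times(\R/2T\mathbb Z)$.

By Theorem \ref{NM}, $P$ maps every neighborhood of $0$ onto a neighborhood of the identity. Since $X_T^F=X_T\circ P(w)$, the proof is complete.
\end{proof}

\subsection{Construction of free motions}
By \eqref{pull}, a change of clock replaces later values of $A_s$ and $b_s$ by their pull-backs. To first order, the pull-back by the flow of a vector field $Z$ changes $E_s$ by
\[
E_s[Z]:=E(\mathcal L_ZA_s,\mathcal L_Zb_s),
\]
where $\mathcal L$ is the Lie derivative.

\begin{lem}\label{jets}
If $\Lambda(y,s)\ne0$, then $\varphi\mapsto E_s[A_s\,d\varphi](y)$ maps $C^\infty(M)$ onto $\mathbb E_y$.
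\end{lem}
\begin{proof}
Take coordinates centered at $y$ in which $A_s(y)$ is the identity matrix, and let $Z=A_s\,d\varphi$. If $\varphi$ is a quadratic form near $y$, then $\mathcal L_ZA_s(y)=-2\nabla^2\varphi$. So the first component is arbitrary. If $\varphi=x_i^3$ near $y$, then
\[
Z=3x_i^2\partial_i+O(|x|^3),\qquad \mathcal L_ZA_s=-12x_i\,\partial_i\otimes\partial_i+O(|x|^2),\qquad\mathcal L_Zb_s(y)=0 .
\]
Hence $E_s[Z](y)=(0,-12\,\partial_i)$.
\end{proof}

\begin{lem}\label{freeOP}
Let $\Sigma=\partial C$, where $C$ satisfies \eqref{OP}, and let $\varepsilon>0$, $\alpha<1$. There are $t_1\in(0,\min\{\varepsilon,T\})$ and an admissible clock $F$ on $[0,t_1]$ such that $\Sigma^F$ is free and $\varepsilon$-close to $\Sigma$ in $C^\alpha$, and all $\psi_s^F$ are $\varepsilon$-close to the identity in $C^1$.
\end{lem}
\begin{proof}
By Lemma \ref{jets} and compactness, there are vector fields $Z_1,\dots,Z_l$ such that the sections $E_0[Z_j]$ span $\mathbb E$ everywhere. Let $\eta^0=\id$, and let $\eta^j$ be the flow of $Z_j$ at time $\lambda$. Then
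\[
E\big((\eta^j)^*A_0,(\eta^j)^*b_0\big)=E_0+\lambda E_0[Z_j]+O(\lambda^2),\qquad 1\le j\le l .
\]
Fix first $\lambda>0$ and then $\delta>0$ small. The sections $E((\eta^j)^*A_{j\delta},(\eta^j)^*b_{j\delta})$, $0\le j\le l$, then span $\mathbb E$ everywhere.

Set $t_1=l\delta$, and choose an isotopy $\eta_s$, $C^1$-close to the identity for each $s$, with $\eta_{j\delta}=\eta^j$. Apply Proposition \ref{dense} separately on each interval $[(j-1)\delta,j\delta]$ and join the clocks. The resulting clock is trivial near each $j\delta$, and $\psi_s^F$ is as close to $\eta_s$ as we wish. By \eqref{pull}, the sections $E^F_{j\delta}$ span $\mathbb E$ everywhere.
\end{proof}

In the periodic case an arbitrarily small smooth change suffices.

\begin{lem}\label{freeper}
Let $f=0$ and let $X$ be a swept motion defined for all $s\ge0$. Assume that $A_s$ is $1$-periodic and that for each $y$ there is $s$ with $\Lambda(y,s)\neq0$. Then, for some integer $N$, there are clocks $F$ on $[0,N]$, arbitrarily close to the trivial one, such that $\Sigma^F$ is free.
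\end{lem}
\begin{proof}
By Lemma \ref{jets} and compactness, there are $s_j\in(0,1)$ and $\varphi_j\in C^\infty(M)$, $1\le j\le l$, such that the sections $E_{s_j}[A_{s_j}d\varphi_j]$ span $\mathbb E$ everywhere. The same holds for $E_{s_j}[Z_j]$, where
\[
Z_j=\int_0^1\rho_j(s)A_s\,d\varphi_j\,ds
\]
and $\rho_j\in C_c^\infty(0,1)$ is a probability density concentrated close enough to $s_j$. Let $N=2l+1$ and
\[
F=s+\lambda\sum_{j=1}^l\rho_j(s-2j+1)\,\varphi_j(x).
\]
On $[2j,2j+1]$, $0\le j\le l$, this clock is trivial, and the derivative of $\psi_s^F$ at $\lambda=0$ is $Z_1+\dots+Z_j$. By \eqref{pull} and periodicity,
\[
E^F_{2j+s_j}-E^F_{2j-2+s_j}=\lambda E_{s_j}[Z_j]+O(\lambda^2),\qquad 1\le j\le l,
\]
uniformly on $M$. So $\Sigma^F$ is free for all small $\lambda\ne0$.
\end{proof}

\section{Proofs of the main results}\label{proofs}
For Theorems \ref{solid} and \ref{manifold} we first make the motion free on an initial interval, which fixes a set of errors that can be corrected there. We then solve the problem approximately on the remaining interval, with an error in that set.

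\subsection{Moving domains}
\begin{proof}[Proof of Theorem \ref{solid}]
Let $X$ be the swept motion of $\Sigma=\partial C$, and write $Y_t=X_t\circ\zeta_t$. Apply Lemma \ref{freeOP} with a small $\varepsilon'<\varepsilon$, and set $\psi=\psi^F_{t_1}$. If $\varepsilon'$ is small enough, then $|X^F_t-Y_t|<\varepsilon$ on $[0,t_1]$, since both maps stay near the inclusion. Moreover, $\psi$ and $\zeta_{t_1}$ are both $C^1$-close to the identity. So there is an isotopy $(\eta_t)_{t\in[t_1,T]}$ with
\[
\eta_{t_1}=\psi,\qquad\eta_T=\zeta_T,\qquad |X_t\circ\eta_t-Y_t|<\varepsilon .
\]
Apply Proposition \ref{dense} on $[t_1,T]$ to $\eta_t\circ\psi^{-1}$. We obtain clocks $F_k$ on this interval whose flows $\omega^k_t$ satisfy
\[
(\omega^k_T)^{-1}\circ\zeta_T\longrightarrow\psi\quad\text{smoothly}.
\]
Since $\Sigma^F$ is free on $[0,t_1]$, Proposition \ref{exact} gives, for large $k$, a clock $H$ on $[0,t_1]$ such that the sweeping map of $(\Sigma^F)^H$ is exactly $X_{t_1}\circ(\omega_T^k)^{-1}\circ\zeta_T$. By increasing $k$, we may take $H$ as close to the trivial clock as we wish.

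Let $\tilde C=(C^F)^H$ on $[0,t_1]$ and $\tilde C=C^{F_k}$ on $[t_1,T]$. By Lemma \ref{keep}, both pieces satisfy \eqref{OP} and coincide with $C$ near the ends of their intervals. So $\tilde C$ is a moving domain, and its sweeping map is $X_T\circ\zeta_T=Y_T$. For large $k$ the two estimates hold on $[0,t_1]$ because they hold for $\Sigma^F$, and on $[t_1,T]$ by Proposition \ref{dense}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{grad}]
If (1) holds, the swept motion is a diffeomorphism onto $\Omega$ by Lemma \ref{keep}, and the function equal to $t$ on $\partial C(t)$ satisfies (2). If a function $u$ satisfies (2), normalize it to be $0$ on $\partial C_0$ and $T$ on $\partial C_1$. The flow of $\nabla u/|\nabla u|^2$ then gives (3). If (3) holds, apply Theorem \ref{solid} to $Y$ and to the strictly shrinking domain $C(t)=C_1\cup Y(\partial C_0\times[t,T])$.
\end{proof}

\subsection{Moving manifolds}
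A \emph{loop} at $\Sigma_0$ is a moving manifold which equals $\Sigma_0$ near both ends of its time interval. Given $k$ and $\varepsilon$, we call it \emph{small} if it is $\varepsilon$-close in $C^k$ to the constant loop.

\begin{prop}\label{loops}
Let $f=0$. Every element of $\Diff_0(\Sigma_0)$ is the sweeping map of a small loop. There is also a small free loop whose sweeping map lies in $\Diff_0(\Sigma_0)$.
\end{prop}
\begin{proof}
For $f=0$, a swept motion remains swept after any smooth change of time, monotone or not. Hence the sweeping maps of small loops form a group, by concatenation and reversal.

Translate $\Sigma_0$ a little along the first coordinate axis and back, then do the same along each of the other axes. This gives a small loop on $[0,1]$. Its sweeping map is the identity, since each translation is retraced. Every point has a nonzero reaction at some time, since some axis is not tangent to $\Sigma_0$ at that point. So Lemma \ref{freeper} applies to the periodic repetition of this loop. It gives a small free loop, whose sweeping map $\psi_N^F$ is isotopic to the identity. By Proposition \ref{exact} our group has nonempty interior, and \eqref{group} concludes the proof.
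\end{proof}

\begin{proof}[Proof of Theorem \ref{manifold}]
We first explain how to insert a loop $\ell$, defined on $[0,1]$ and based at $\Sigma(t_0)$, at a time $t_0\in(0,T)$. Fix a smooth function $q$ with $q=0$ on $[0,1]$ and $q(z)=z$ outside $[-1,2]$. For small $\delta>0$ set
\[
\Sigma_\delta(t_0+\delta z)=
\begin{cases}\ell(z)&\text{if }z\in[0,1],\\ \Sigma(t_0+\delta q(z))&\text{otherwise.}\end{cases}
\]
In the time variable $z\in[-1,2]$, the perturbation is $\delta f(t_0+\delta z,x)$, which tends smoothly to $0$. The moving manifold tends smoothly to $\ell$, extended as a constant. Hence the sweeping map of $\Sigma_\delta$ over $[t_0-\delta,t_0+2\delta]$ tends to the unperturbed sweeping map of $\ell$. If $\ell$ is free, so is $\Sigma_\delta$ on this interval for small $\delta$. If $\ell$ and $\delta$ are small enough, $\Sigma_\delta$ is $\varepsilon$-close to $\Sigma$ in $C^k$.

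Insert at $T/4$ the free loop of Proposition \ref{loops}, with a fixed small $\delta$. On $[0,T/2]$ we obtain a free moving manifold, whose sweeping map $\Phi_1$ is isotopic to that of $\Sigma$. Let $\Phi_2$ and $\Phi_3$ be the sweeping maps of $\Sigma$ on $[T/2,3T/4]$ and $[3T/4,T]$. Then
\[
\Phi_3^{-1}\circ\Psi\circ\Phi_1^{-1}\circ\Phi_2^{-1}\in\Diff_0(\Sigma(3T/4)).
\]
By Proposition \ref{loops}, this is the unperturbed sweeping map of a small loop. Insert that loop at $3T/4$, with a parameter $\delta'$. As $\delta'\to0$, the resulting sweeping map $\Theta_{\delta'}$ on $[T/2,T]$ tends to $\Psi\circ\Phi_1^{-1}$. So $\Theta_{\delta'}^{-1}\circ\Psi\to\Phi_1$. For small $\delta'$, Proposition \ref{exact} realizes $\Theta_{\delta'}^{-1}\circ\Psi$ by a small change of clock on $[0,T/2]$. The total sweeping map is then $\Psi$.

In the last assertion, necessity is shown by the swept motion itself. Conversely, let $Y$ be a motion going from the inclusion to $\Psi$, and let $X$ be the swept motion of $\Sigma(t)=Y_t(\Sigma_0)$. Then $X_T\circ X_t^{-1}\circ Y_t$ is an isotopy from $\Phi_\Sigma$ to $\Psi$, and the first assertion applies.
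\end{proof}

\subsection{Convex sets}
Let $f=0$, let $M=\Sp$ be the unit sphere, and let $X(x,s)=e^{-s}x$. Every clock is admissible, the domain $C^F(t)$ has radial function $e^{-\sigma(\cdot,t)}$, and \eqref{ode} becomes
\begin{equation}\label{sph}
x'=\frac{\nabla_{\Sp}F}{\partial_sF}.
\end{equation}

\begin{prop}\label{spheres}
Let $k\ge2$, $\delta>0$ and $\psi\in\Diff_0(\Sp)$. For every large enough real $N$ there is a clock $F$ on $[0,N]$ such that $\psi^F_N=\psi$ and
\begin{equation}\label{gentle}
\|\sigma(\cdot,t)-t\|_{C^k(\Sp)}<\delta\qquad\text{for all }t.
\end{equation}
\end{prop}
\begin{proof}
Let $\mathcal G$ be the set of maps $\psi^F_N$, where $N>0$ and $F$ satisfies \eqref{gentle}. Equation \eqref{sph} is invariant under translations of $s$ and $F$. So clocks can be concatenated, and $\mathcal G$ is closed under composition. The clock $N-F(x,N-s)$ also satisfies \eqref{gentle}, and its vector field is minus that of $F$, run backward. So $\mathcal G$ is closed under inversion.

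By Lemma \ref{freeper}, some clock satisfying \eqref{gentle} gives a free motion. By Proposition \ref{exact} and \eqref{comp}, $\mathcal G$ has nonempty interior. Thus $\psi\in\mathcal G$ by \eqref{group}. The interval can be lengthened by appending a trivial clock.
\end{proof}
If $\delta$ is small, \eqref{gentle} implies that all $C^F(t)$ are convex with positive curvature.

\begin{proof}[Proof of Theorem \ref{convex}]
If (2) holds, all the bodies contain the origin in their interior. Composing the swept motion with the radial projections onto $\partial K_1$ gives the isotopy required in (1).

Assume (1), and let $h_0,h_1>0$ be the support functions of $K_0,K_1$. Choose $t_0>1$ and a smooth $\xi:\R\to[0,1]$ with $\xi(0)=1$ and $\xi=0$ on $[t_0-1,\infty)$. For $T=\log(1/r)>2t_0$, consider the convex bodies with support functions
\[
e^{-t}\big[1+\xi(t)(h_0-1)+\xi(T-t)(h_1-1)\big],\qquad t\in[0,T].
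\]
The length of the time interval is irrelevant, as $f=0$. These bodies are smooth and positively curved, and go from $K_0$ to $rK_1$. If $t_0$ is large and $|\xi'|$ is small, independently of $r$, they are strictly shrinking.

On $[t_0,T-t_0]$ they are the balls of radius $e^{-t}$. By scale invariance, the sweeping maps on $[0,t_0]$ and $[T-t_0,T]$ have the form
\[
x\mapsto e^{-t_0}P_0(x),\qquad e^{t_0-T}x\mapsto rP_1(x),
\]
where $P_0:\partial K_0\to\Sp$ and $P_1:\Sp\to\partial K_1$ do not depend on $r$. Both are isotopic to radial projections, by the first paragraph. So $\psi=P_1^{-1}\circ\Psi\circ P_0^{-1}$ lies in $\Diff_0(\Sp)$. For small $r$ we may use on the middle interval the clock of Proposition \ref{spheres}. The total sweeping map is $rP_1\circ\psi\circ P_0=r\Psi$.
\end{proof}

\section{Two examples}\label{ex}
\subsection{Concentric balls}
Let $f=0$, let $C_0$ be the unit ball, and let $C_1=rC_0$, where $r\in(0,1)$ may be arbitrarily close to $1$. Let $\psi$ be an orientation preserving diffeomorphism of $\Sp$. By Corollary \ref{grad}, $r\psi$ is the sweeping map of a strictly shrinking domain if and only if some diffeomorphism of $\Sp\times[0,1]$ restricts to the identity at one end and to $\psi$ at the other. By the disc theorem, this means that $\psi$ extends to a diffeomorphism of the ball.

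The obstruction to such an extension lies in the group $\Gamma_n$ of twisted spheres, which is trivial for $n\le6$ (see \cite{Ce,KeM}) and nontrivial for $n=7$ \cite{Mi}. So for $2\le n\le6$ every such $\psi$ is produced within an arbitrarily thin shell. In $\R^7$, the gluing maps of exotic spheres are not produced within any shell.

\subsection{A periodic convex process}
Let $f(t,x)=\kappa x$, with any $\kappa>0$, and let $\psi\in\Diff_0(\Sp)$. Take $F$ and $N$ from Proposition \ref{spheres}, and set
\[
C(t)=e^{\kappa t}\,C^F(\kappa t),\qquad 0\le t\le N/\kappa .
\]
This set is the unit ball near both ends of the interval, so it extends to a smooth periodic moving domain. It is convex, it satisfies \eqref{OP}, and it can be taken as close to the unit ball in $C^k$ as we wish.

The substitution $x=e^{\kappa t}y$ reduces \eqref{SP} to the unperturbed process for $C^F$. Hence the period map on the boundary is exactly $\psi$. Every solution with $x_0\neq0$ reaches the boundary in finite time and stays there. For $n\ge3$ we may take for $\psi$ a map with a horseshoe. In contrast, for $f=0$ the period map of a convex process is nonexpansive; see \cite{CGV} for convergence to periodic solutions in the polyhedral case.

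\section{Conclusions}
For smooth data, both under the outward pointing condition and for manifolds without boundary, the sweeping maps between two given sets form a union of isotopy classes. Convexity of the moving set, in the unperturbed and positively curved case, costs only a scale factor.

The method gives no bound on the speed of the moving set, and it requires smooth data. It also leaves open how large the factor $r$ in Theorem \ref{convex} can be for a given $\Psi$.

\end{document}
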